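# Absorption Limits Low-Memory Physical Backpropagation in Diffuse Linear Media

Claude

*Autonomous unpublished manuscript*

## Abstract

Reciprocity lets a damped linear device generate its own adjoint field, but the resulting time-domain protocols record the forward signal at every trainable element. We determine how much of the gradient can be obtained without such records. We consider linear, time-invariant, reciprocal devices that are driven through their ports and read by noisy internal probes, and whose internal impulse responses form a Gaussian diffuse field of length $n$. Suppose an open-loop protocol uses $B$ bits of memory per element, duration $Rn$ and drive energy $\Lambda$, with $BR\Lambda^3=o(n/\log^6 n)$. We prove that its mean-square gradient error is at least $\Delta-o(n)$, where $\Delta$ is an explicit function of the scattering matrix and the task. The waveforms and the processing are otherwise arbitrary. Time-averaged intensities attain this floor as the energy grows. For uniform absorption $A$ and broadband tasks with balanced phases, the floor is the fraction $A/(2-A)$ of the gradient variance. At bounded energy, the memory–time product needed to pass the floor is $n$ up to logarithmic factors. The energy cannot be dropped from the bound: frequency combs without three-term arithmetic progressions give formally exact gradients with one accumulator per element in $\exp(O(\sqrt{\log n}))$ runs.

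## 1 Introduction

Physical backpropagation trains a device with gradients measured on the device itself. Bösch, Gediz, Wanjura and Türeci [1] derived many such methods from one adjoint construction. Their sufficient conditions separate two regimes. Nonlinear trajectories use a time-reversal mirror, whereas linear systems need only reciprocity and may be damped.

Generating the adjoint field is only part of the work. The gradient pairs the forward field at time $t$ with the adjoint field at time $T-t$, so each trainable element must store one signal until the other arrives. In lossless, time-reversible hardware the record can be avoided, and an accumulated intensity or energy contrast is enough [1–4]. For damped hardware, Berneman and Hexner [5] identified the record as an obstacle and suggested looking for cheaper approximate rules. We know of no earlier bound on what such rules can achieve.

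In this article we settle that question for diffuse linear media driven through their ports. The main contribution has two parts.

First, we prove a lower bound for all open-loop protocols with finite memory. Unless memory, time or energy grows as a power of the response length $n$, no protocol does asymptotically better than one that measures mean intensities. The error that remains is set by absorption. It vanishes exactly when, at each frequency, the forward or the adjoint excitation is not absorbed at all. With limited resources, loss therefore obstructs backpropagation already in linear reciprocal systems. A passive transmission line realizes our statistical model exactly, so the obstruction also applies to any open-loop method meant for all passive reciprocal hardware.

Second, we give a formally exact protocol for damped reciprocal devices that stores no trajectory. Each element squares its signal, multiplies by a weight common to all elements, and adds the product to one accumulator. Training one frequency at a time takes order $n$ runs. The new protocol takes $n^{o(1)}$ runs, and pays for them with a stronger drive.

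**Disclaimer.** The elements only listen: they do not inject signals, and their parameters stay fixed during a measurement. Feedback from the probes to the drives is covered only in the form of Corollary 5.4. Memory is classical and counted in bits. The error floor is asymptotically sharp, but we do not determine the optimal power of the energy in the trade-off.

**Structure.** Section 2 defines the problem and Sec. 3 summarizes the results. Section 4 finds the best intensity rule, Sec. 5 proves the lower bound, and Sec. 6 constructs exact protocols. Earlier work is discussed at the end of each of these three sections. The appendices prove three lemmas. Throughout, $C$ denotes an absolute constant that may change between occurrences, and logarithms are natural.

## 2 Introducing the measurement problem

Consider a device

$$M\ddot u+D\dot u+K(p)u=\Pi\alpha,\qquad K(p)=K_0+\sum_{j=1}^P p_jv_jv_j^T,$$

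with real symmetric $M,D,K_0$. The columns of $\Pi$ are $m$ ports, $\alpha$ is the drive, and element $j$ carries the signal $x_j=v_j^Tu$. We work in discrete time, in units of the inverse bandwidth. We assume that the impulse response $g_j(t)\in\mathbb R^m$ from the ports to element $j$ lasts $n$ steps, with $n\ge3$ odd. A probe at the element reads

$$y_j(\tau)=x_j(\tau)+\xi_j(\tau),\qquad x_j(\tau)=\sum_{t=0}^{n-1}g_j(t)^T\alpha(\tau-t),\tag{1}$$

where the $\xi_j(\tau)$ are standard Gaussian variables, independent of each other and of the responses. Define the frequency lines and the Fourier coefficients by

$$\mathcal K=\{1,\dots,\tfrac{n-1}2\},\qquad \omega_k=\frac{2\pi k}n,\qquad \hat g_{j,k}=n^{-1/2}\sum_t g_j(t)e^{-i\omega_kt}.$$

**The gradient.** A task consists of an input of period $n$, with port amplitudes $f_k\in\mathbb C^m$ for $k\in\mathcal K$, and a cost $\chi$ of the steady port response. By reciprocity, the conjugated adjoint field is generated by port amplitudes $q_k$ computed from that response [1, Sec. 8.1]. With known factors absorbed into $q_k$, the gradient is

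$$\Gamma_j=\frac{d\chi}{dp_j}=\sum_{k\in\mathcal K}\Gamma_{j,k},\qquad \Gamma_{j,k}=\operatorname{Re}\big[(f_k^T\hat g_{j,k})(q_k^T\hat g_{j,k})\big].\tag{2}$$

Trainable dampers and conductances give the same form. We rescale so that $|f_k|,|q_k|\le1$. A task is *broadband* if $\sum_k|f_k|^2|q_k|^2$ is of order $n$. Neither factor in Eq. (2) is conjugated, and this is the source of the difficulty.

> **Definition 2.1 (Open-loop protocol).** A protocol with resources $B,R,\Lambda\ge1$, where $R$ is an integer, consists of:
>
> - a drive $\alpha$ supported on $\{1,\dots,L\}$, with $L=Rn$ and $\sum_\tau|\alpha(\tau)|^2\le\Lambda$;
> - a memory with at most $2^{PB}$ states, a fixed initial state, and measurable updates $\mu_\tau=\mathcal U_\tau(\mu_{\tau-1},y_1(\tau),\dots,y_P(\tau))$;
> - estimates $F_j(\mu_L)$.
>
> Its error is $\mathcal E=P^{-1}\sum_j\mathbb E(F_j-\Gamma_j)^2$. It is *local* if each element has its own $B$-bit memory, updated from its own probe, which determines its own estimate.

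The drive, the updates and the estimates may depend in any way on the task and on the port behavior of the device. Port records are not charged to the memory, and computation is free. Clocks and broadcast reference signals are included through the dependence of $\mathcal U_\tau$ on $\tau$. Successive runs form one long drive. Our lower bounds extend to randomized protocols by conditioning on the random seed.

> **Definition 2.2 (Diffuse medium).** Let $S_k=S_k^T$, with $\|S_k\|\le1$, be the port scattering matrix at $\omega_k$. The medium is *diffuse* if, given the task and the port behavior, the vectors $\hat g_{j,k}$ for $1\le j\le P$ and $k\in\{0\}\cup\mathcal K$ are independent, centered and Gaussian, with
> $$\mathbb E\,\hat g_{j,k}\hat g_{j,k}^\dagger=I,\qquad \mathbb E\,\hat g_{j,k}\hat g_{j,k}^T=S_k\qquad(k\in\mathcal K).\tag{3}$$

**Interpretation.** This is a random-wave model [6, 7]. The first identity in Eq. (3) expresses equipartition. It also fixes the unit of energy: a pulse with $\Lambda=1$ reveals the response at a signal-to-noise ratio of order one.

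The second identity comes from time reversal. Represent absorption by additional, inaccessible channels, so that the full scattering matrix $\mathcal S$ is symmetric and unitary. The response to all channels then obeys $\hat g=\mathcal S\bar{\hat g}$. Equipartition gives $\mathbb E\hat g\hat g^T=\mathcal S$, whose accessible block is $S_k$.

The proofs use $S_k$ only through Eq. (3). A lossless medium behind a known attenuator, for example, should be described by its own unitary matrix.

**An exactly diffuse network.** Take a lossless transmission line of unit wave speed, with a matched port at position $0$ and a matched load beyond position $n-1$. Put an impedance step with reflection coefficient $\sigma\in[0,1)$ at $t_0=(n-1)/2$. The voltage at the integer position $t$ is

$$\alpha(\tau-t)+\sigma\alpha(\tau-n+1+t)\quad(t<t_0),\qquad (1+\sigma)\alpha(\tau-t)\quad(t\ge t_0).$$

Element $j$ is a conductance $p_j$, connected by ideal transformers to a weighted sum of the voltages at positions $0,\dots,n-1$. Choose independent centered Gaussian weights. Their variance is $1$ before the step, $1/(1+\sigma)$ at the step, and $(1-\sigma)/(1+\sigma)$ after it.

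At $p=0$ the elements draw no current, so the port reveals nothing about the weights. The reflection coefficient of the network is $S(\omega)=\sigma e^{-i\omega(n-1)}$, and

$$\mathbb E\,g_j(t)g_j(t')=\delta_{t,t'}+\sigma\,\delta_{t+t',n-1}.$$

Hence $\mathbb E\,\hat g_{j,k}\hat g_{j,l}=\delta_{k,-l}+S(\omega_k)\delta_{k,l}$, with indices modulo $n$. Definition 2.2 holds exactly.

## 3 What can be measured, and with which resources: an overview

We ask the following question:

> How accurately can a reciprocal device measure its own gradient when its internal signals cannot be stored?

Take a Takagi factorization $S_k=U_k\operatorname{diag}(\sigma_1,\dots,\sigma_m)U_k^T$, with $U_k$ unitary and $0\le\sigma_a\le1$. Channel $a$ absorbs the fraction $A_a=1-\sigma_a^2$ of its incident power. Write the task in this basis as $W=\frac12U_k^T(f_kq_k^T+q_kf_k^T)U_k$. We suppress the index $k$ on $\sigma_a$, $A_a$ and $W$. With the convention $0/0=0$, set

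$$\Delta=\sum_{k\in\mathcal K}\Delta_k,\qquad \Delta_k=\sum_{a,b=1}^mA_aA_b\left[\frac{(\operatorname{Re}W_{ab})^2}{1+\sigma_a\sigma_b}+\frac{(\operatorname{Im}W_{ab})^2}{1-\sigma_a\sigma_b}\right].\tag{4}$$

Theorems 4.1 and 5.1 together give the answer.

> **The optimal error with limited resources.** Consider diffuse media with a fixed number $m$ of ports, and let $n\to\infty$. Suppose that $B\ge C\log n$, $R\ge4m$, $\Lambda\to\infty$ and $BR\Lambda^3=o(n/\log^6n)$. Then the smallest error of an open-loop protocol is
> $$\inf\mathcal E=\Delta+o(n).$$
> A local rule that accumulates intensities attains it.

**When the floor vanishes.** Let $\mathcal A_k(f)=|f|^2-|S_kf|^2$ be the power absorbed from the excitation $f$. For any complex vectors $f,q$,

$$\big\|\tfrac12(fq^T+qf^T)\big\|_F^2=\tfrac12\big(|f|^2|q|^2+|f^\dagger q|^2\big).$$

Apply this in the Takagi basis after weighting channel $a$ by $\sqrt{A_a}$. Since the denominators in Eq. (4) are at most $2$,

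$$\Delta\ge\frac14\sum_k\mathcal A_k(f_k)\,\mathcal A_k(q_k).\tag{5}$$

Conversely, if $\mathcal A_k(f_k)\mathcal A_k(q_k)=0$, then $W_{ab}=0$ whenever $A_aA_b>0$, so $\Delta_k=0$. Thus $\Delta=0$ exactly when every product in Eq. (5) vanishes.

**Uniform absorption.** Suppose all channels at all lines have $A_a=A$. Call the phases *balanced* if $\sum_k\|\operatorname{Re}W\|_F^2=\sum_k\|\operatorname{Im}W\|_F^2$. This holds on average when each $q_k$ carries a uniformly random phase. Equation (4) and the variance formula (10) below then give

$$\frac{\Delta}{\operatorname{Var}\Gamma_j}=\frac A{2-A}.\tag{6}$$

On a broadband task, a medium that absorbs half of the incident power therefore hides one third of the gradient variance.

**Table 1.** Resources and errors in a diffuse medium. A register has $O(\log n)$ bits. The ranges of $\epsilon$ and $s$ are given in the theorems.

| Protocol | Memory per element | $R$ | $\Lambda$ | Error | Sec. |
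|---|---|---|---|---|---|
| Mean intensities | 1 register | $4m$ | $2m/\epsilon$ | $\le\Delta+2\epsilon n$ | 4 |
| Any open-loop protocol | $B$ bits | $R$ | $\Lambda$ | $\ge\Delta-Cn\log n\,(BR\Lambda^3/n)^{1/6}$ | 5 |
| Stored spectra | $4s+1$ registers | $4\lceil n/2s\rceil$ | $4/\epsilon$ | $\le\epsilon n$ | 6.1 |
| Progression-free combs | 1 register | $e^{C\sqrt{\log n}}+2n/s$ | $2s/\epsilon$ | $\le5\epsilon n$ | 6.2 |

## 4 Intensity rules

> **Theorem 4.1 (The best intensity rule).** Let the medium be diffuse, $m\le n$ and $1/n\le\epsilon\le1$. A local protocol with one real register per element, $R=4m$ and $\Lambda=2m/\epsilon$ has error at most $\Delta+2\epsilon n$.

### 4.1 Projecting the gradient onto intensities

Fix $j$ and $k$, and let $e=U_k^\dagger\hat g_{j,k}$. By Eq. (3), we may write

$$e_a=\sqrt{\tfrac{1+\sigma_a}2}\,\theta_a+i\sqrt{\tfrac{1-\sigma_a}2}\,\theta_a',\tag{7}$$

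with independent standard real Gaussian variables $\theta_a,\theta'_a$. Then $\Gamma_{j,k}=\operatorname{Re}(e^TWe)$. We project this variable in $L^2$ onto the constants and the intensities $e^\dagger Qe$, where $Q$ is Hermitian.

Equation (7) gives the following covariances.

- For $a<b$, the variables $\operatorname{Re}(e_ae_b)$ and $\operatorname{Re}(\bar e_ae_b)$ each have variance $(1+\sigma_a\sigma_b)/2$. Their covariance is $(\sigma_a+\sigma_b)/2$.
- For $a<b$, the two imaginary parts each have variance $(1-\sigma_a\sigma_b)/2$. Their covariance is $(\sigma_a-\sigma_b)/2$.
- The variables $\operatorname{Re}e_a^2$ and $|e_a|^2$ each have variance $1+\sigma_a^2$. Their covariance is $2\sigma_a$.
- The variable $\operatorname{Im}e_a^2$ has variance $1-\sigma_a^2$.

All other covariances among these variables vanish. The projection is therefore given by

$$Q_{ab}=\frac{\sigma_a+\sigma_b}{1+\sigma_a\sigma_b}\operatorname{Re}W_{ab}+i\,\frac{\sigma_a-\sigma_b}{1-\sigma_a\sigma_b}\operatorname{Im}W_{ab}.\tag{8}$$

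Let $\Psi_{j,k}$ be $\Gamma_{j,k}-e^\dagger Qe$ minus its mean. The identity $(1\pm\sigma_a\sigma_b)^2-(\sigma_a\pm\sigma_b)^2=A_aA_b$ gives $\|Q\|_F\le\|W\|_F\le1$ and

$$\mathbb E\Psi_{j,k}^2=\mathbb E\,\Gamma_{j,k}\Psi_{j,k}=\Delta_k,\qquad \mathbb E\big[\Psi_{j,k}\,\hat g_{j,k}\hat g_{j,k}^\dagger\big]=0.\tag{9}$$

The same list gives

$$\operatorname{Var}\Gamma_{j,k}=\sum_{a,b}\big[(1+\sigma_a\sigma_b)(\operatorname{Re}W_{ab})^2+(1-\sigma_a\sigma_b)(\operatorname{Im}W_{ab})^2\big]\le2.\tag{10}$$

In particular, $\Delta_k\le2$ and $\Delta\le\operatorname{Var}\Gamma_j\le n$.

### 4.2 Measuring the projection

A *run* with amplitudes $h_k\in\mathbb C^m$ and strength $\lambda$ applies $\alpha(\tau)=(2\sqrt\lambda/n)\operatorname{Re}\sum_kh_ke^{i\omega_k\tau}$ for two periods. Its energy is $(4\lambda/n)\sum_k|h_k|^2$. Only the second period is read. During that period,

$$x_j(\tau)=2\sqrt{\lambda/n}\,\operatorname{Re}\sum_kX_ke^{i\omega_k\tau},\qquad X_k=h_k^T\hat g_{j,k},\tag{11}$$

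and so $\sum_\tau x_j(\tau)^2=2\lambda\sum_k|X_k|^2$.

**Physical algorithm.** Diagonalize $Q$ at each line to write

$$e^\dagger Qe=\sum_{r=1}^m\Big(|(h_{k,r}^+)^T\hat g_{j,k}|^2-|(h_{k,r}^-)^T\hat g_{j,k}|^2\Big),\qquad \sum_{r,\pm}|h_{k,r}^\pm|^2\le\sqrt m .$$

Perform one run for each pair $(r,\pm)$ and accumulate $\pm(2\lambda)^{-1}\sum_\tau(y_j(\tau)^2-1)$. Add the known constant that makes the mean of the estimate equal to $\mathbb E\Gamma_j$.

Without noise, the mean-square error is $\sum_k\mathbb E\Psi_{j,k}^2=\Delta$. Given $x_j$, the variable $y_j(\tau)^2-1$ has mean $x_j(\tau)^2$ and variance $4x_j(\tau)^2+2$. Noise therefore adds at most $n(\sqrt m/\lambda+m/\lambda^2)$. The total energy is at most $2\lambda\sqrt m$. Taking $\lambda=\sqrt m/\epsilon$ proves Theorem 4.1. ∎

**Remark: registers and bits.** Here and in Sec. 6, the number of operations, the coefficients and the variances of the samples are bounded by fixed powers of $n$. Clip the registers at $\pm n^C$ and round them to multiples of $n^{-C}$. Gaussian tails make clipping exponentially unlikely, and the rounding errors accumulate only polynomially. For large enough $C$, the mean-square error changes by at most $1$. Each register thus needs $O(\log n)$ bits.

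**Literature.** For unitary $S_k$, Eq. (8) is $Q=\operatorname{Re}W$ and the rule is formally exact. This is the principle of the interference method of Hughes et al. [2], realized by Pai et al. [3] and extended to trajectories in [1, Sec. 7.1]. The relation between lossless scattering derivatives and local intensities also underlies generalized Wigner–Smith operators [8]. Equation (8) gives the best replacement in an absorbing diffuse medium.

## 5 Arbitrary protocols with finite memory

> **Theorem 5.1 (Absorption floor).** In a diffuse medium, every open-loop protocol with resources $B,R,\Lambda$ satisfies
> $$\mathcal E\ \ge\ \Delta-Cn\log n\left(\frac{BR\Lambda^3}n\right)^{1/6}.\tag{12}$$
> The constant does not depend on the task, the scattering matrices, or the numbers of ports and elements. In particular, for $\epsilon>0$, the error bound $\mathcal E\le\Delta-\epsilon n$ requires $BR\Lambda^3\ge\epsilon^6n/(C\log^6n)$.

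We show that the final memory carries little information about the residuals $\Psi_{j,k}$. Cut time into short blocks. Information that requires samples from different blocks must pass through the memory. Information within one block is small for every drive. The next two lemmas make these statements precise.

### 5.1 What a drive can bring together

Define $d_k(\tau)=n^{-1/2}\sum_{t=0}^{n-1}\alpha(\tau-t)e^{i\omega_kt}$ for $\tau\in\mathbb Z$. Equation (1) becomes

$$x_j(\tau)=d_0(\tau)^T\hat g_{j,0}+2\operatorname{Re}\sum_{k\in\mathcal K}d_k(\tau)^T\hat g_{j,k}.\tag{13}$$

> **Lemma 5.2.** For every finitely supported drive of energy at most $\Lambda$ and every $0<\delta\le1$, there is a set $\mathcal G\subseteq\mathcal K$ that omits at most $\delta n$ lines and has the following properties. For all vectors $c_k\in\mathbb C^m$, all matrices $Y_k$ with $\|Y_k\|\le1$, and every integer $\ell$,
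> $$\sum_\tau\Big|\sum_{k\in\mathcal G}d_k(\tau)^Tc_k\Big|^2\le\frac{C\Lambda\log^2n}\delta\sum_{k\in\mathcal G}|c_k|^2,\tag{14}$$
> $$\sum_\tau\Big|\sum_{k\in\mathcal G}d_k(\tau)^TY_k\,d_k(\tau+\ell)\Big|^2\le\frac{C\Lambda^2\log^4n}\delta.\tag{15}$$

The proof is in Appendix A. The absence of a conjugate in Eq. (15) matters. Term $k$ oscillates near $2\omega_k$, so different terms are almost orthogonal. With one factor conjugated, as in an intensity, all terms sit near zero frequency and the left side can be of order $n\Lambda^2$.

### 5.2 What a memory can carry

Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

> **Lemma 5.3.** Let $(x_j,z_j)$, $1\le j\le P$, be independent copies of a centered Gaussian vector in $\mathbb R^L\times\mathbb R^L$, independent of the noise $\xi$. Suppose that $\operatorname{Cov}z_j\preceq\beta I$. Suppose also that $H=\mathbb Ez_jx_j^T$ satisfies $\sum_\tau H(\tau,\tau+\ell)^2\le\gamma$ for every $\ell$. Let a memory with at most $2^{PB}$ states read $y=x+\xi$ as in Definition 2.1. Then, for every integer $1\le w\le L$,
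> $$\frac1P\sum_j\big\|\mathbb E[\langle z_j,\xi_j\rangle\mid\mu_L]\big\|_2^2\le C\left(\frac{\beta BL}w+\gamma w\right).\tag{16}$$

The proof is in Appendix B. It allows arbitrary correlations between samples at different times. This is needed because a protocol can probe the same response repeatedly.

### 5.3 Proof of Theorem 5.1

Set $\delta=\log n\,(BR\Lambda^3/n)^{1/6}$. Since $\Delta\le n$, we may assume $\delta\le1$. Take $\mathcal G$ from Lemma 5.2 and define

$$\Psi_j=\sum_{k\in\mathcal G}\Psi_{j,k},\qquad \Delta'=\sum_{k\in\mathcal G}\Delta_k\ge\Delta-2\delta n .$$

Independence of the lines and Eq. (9) give $\mathbb E\Psi_j^2=\mathbb E\,\Gamma_j\Psi_j=\Delta'$.

**Gaussian coordinates.** By Eq. (7), $\hat g_{j,k}=T_k\theta_{j,k}$, where $\theta_{j,k}$ is standard Gaussian in $\mathbb R^{2m}$ and $T_kT_k^\dagger=I$. Write

$$\Psi_{j,k}=\theta_{j,k}^TZ_k\theta_{j,k}-\operatorname{tr}Z_k,$$

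with $Z_k$ real and symmetric. Then $2\|Z_k\|_F^2=\Delta_k\le2$ and $\mathbb E[\Psi_{j,k}\theta_{j,k}\theta_{j,k}^T]=2Z_k$. The last identity of Eq. (9) therefore reads

$$T_kZ_kT_k^\dagger=0.\tag{17}$$

Collect the coordinates of element $j$, including standard coordinates for $\hat g_{j,0}$, in a vector $\theta_j$. Then $x_j=\Phi\theta_j$ for a deterministic real matrix $\Phi$. Let $Z$ be block diagonal, with blocks $Z_k$ for $k\in\mathcal G$ and zero elsewhere. Put $z_j=\Phi Z\theta_j$.

**Transfer to the noise.** Let $\varphi$ be a bounded measurable function of all probe samples, and let $\bar\varphi(\theta)=\mathbb E_\xi\varphi(y)$. Differentiating the Gaussian density of $y$ shows that $\bar\varphi$ is smooth, with bounded gradient $\nabla_{\theta_j}\bar\varphi=\Phi^T\mathbb E_\xi[\varphi\,\xi_j]$. Gaussian integration by parts in $\theta_j$ gives

$$\mathbb E[\varphi\Psi_j]=\mathbb E\langle Z\theta_j,\nabla_{\theta_j}\bar\varphi\rangle=\mathbb E[\varphi\,\langle z_j,\xi_j\rangle].$$

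Taking for $\varphi$ the indicators of the final memory states, we obtain

$$\mathbb E[\Psi_j\mid\mu_L]=\mathbb E[\langle z_j,\xi_j\rangle\mid\mu_L].\tag{18}$$

**Applying the lemmas.** By Eq. (13),

$$z_j(\tau)=2\operatorname{Re}\sum_{k\in\mathcal G}d_k(\tau)^TT_kZ_k\theta_{j,k}.$$

Since $\|T_kZ_k\|\le1$, Eq. (14) bounds $\|\Phi Z\|^2$. We may thus take $\beta=C\delta^{-1}\Lambda\log^2n$ in Lemma 5.3. The cross-covariance is

$$H(\tau,\tau')=2\operatorname{Re}\sum_{k\in\mathcal G}\Big[d_k(\tau)^TT_kZ_kT_k^T\,d_k(\tau')+d_k(\tau)^TT_kZ_kT_k^\dagger\,\overline{d_k(\tau')}\Big].$$

The second term vanishes by Eq. (17). Equation (15), with $Y_k=T_kZ_kT_k^T$, then allows $\gamma=C\delta^{-1}\Lambda^2\log^4n$.

Choose $w=\big\lceil\sqrt{BL/(\Lambda\log^2n)}\,\big\rceil$. The assumption $\delta\le1$ implies $\Lambda\log^2n\le n^{1/3}$ and $B\le n\le L$, so the square root lies between $1$ and $L$. Equations (16) and (18) give

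$$\frac1P\sum_j\big\|\mathbb E[\Psi_j\mid\mu_L]\big\|_2^2\le C\delta^{-1}\Lambda^{3/2}\log^3n\,\sqrt{BRn}=Cn\delta^2 .\tag{19}$$

**The error.** The best estimate based on $\mu_L$ is $F_j^*=\mathbb E[\Gamma_j\mid\mu_L]$. Expanding $\mathbb E(\Gamma_j-F_j^*-\Psi_j)^2\ge0$ yields

$$\mathbb E(\Gamma_j-F_j^*)^2\ge\Delta'-2\,\mathbb E[F_j^*\Psi_j].$$

Since $\Psi_j$ is centered,

$$\mathbb E[F_j^*\Psi_j]=\operatorname{Cov}\big(\Gamma_j,\mathbb E[\Psi_j\mid\mu_L]\big)\le\sqrt n\,\big\|\mathbb E[\Psi_j\mid\mu_L]\big\|_2 .$$

Averaging over $j$ and using Cauchy–Schwarz with Eq. (19) gives $\mathcal E\ge\Delta-Cn\delta$. This proves Theorem 5.1. ∎

### 5.4 Global feedback and other ensembles

A controller might watch all probes and adapt the drives and reference signals of a local rule. This cannot remove the floor if everything the controller sends can be described by far fewer bits than there are elements.

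> **Corollary 5.4.** In a diffuse medium, fix a list of at most $2^{B_0}$ local protocols with resources $B,R,\Lambda$, where $1\le B_0\le P$. Select one of them by an arbitrary measurable function of all responses and all noise samples. The resulting error is at least the right side of Eq. (12) minus $Cn(B_0/P)^{1/6}$.

*Proof.* Call the right side of Eq. (12) $\mathcal E_0$. We may assume $0\le\mathcal E_0\le n$. For $r\ge1$, let a tilde denote clipping to the interval $\mathbb E\Gamma_j\pm r\sqrt n$. Then $(F_j-\Gamma_j)^2\ge(\tilde F_j-\tilde\Gamma_j)^2$.

The fourth moment of a centered Gaussian quadratic form is at most $15$ times its squared variance. Hence $\|\Gamma_j-\tilde\Gamma_j\|_2\le C\sqrt n/r$. For a fixed protocol on the list, apply Theorem 5.1 with $P=1$ to the estimate $\tilde F_j$. This gives $\mathbb E(\tilde F_j-\tilde\Gamma_j)^2\ge\mathcal E_0-Cn/r$.

For that protocol, the clipped squared errors are independent across elements and lie in $[0,4r^2n]$. By Hoeffding's inequality and a union bound, the expected minimum of their average over the list is at least

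$$\mathcal E_0-Cn/r-Cr^2n\sqrt{B_0/P}.$$

Take $r=(P/B_0)^{1/6}$. ∎

**Remark: a diffuse component is enough.** Suppose $g_j=g_j^0+\rho g_j^1$, where $0<\rho\le1$ and $g^1$ is diffuse with $S_k=0$. Let $g^0$ be independent of $g^1$ and of the noise. It may be any causal, summable response with $\mathbb E\,\hat g^0_{j,k}\hat g_{j,k}^{0\dagger}\preceq I$. Then Eq. (12) holds with $\Delta$ replaced by $\frac12\rho^4\sum_k|f_k|^2|q_k|^2$.

To see this, condition on $g^0$ and absorb its signal into the update maps. The gradient is $\rho^2\Gamma_j(g^1)$ plus an affine function of $g^1$. The affine part is orthogonal to $\Psi_j$, and the conditional variance of the gradient is at most $Cn$ on average. Repeat the last step of Sec. 5.3 with $\rho^2\Psi_j$ in place of $\Psi_j$. The case $\rho=1/e$ covers white Gaussian reverberation with the decaying envelope $e^{-t/n}$.

**Literature.** Dauphin and Pourcel [9] prove that reversibility and self-adjointness are necessary for their echo estimator to be exact. Their result covers nonlinear dynamics but concerns one form of estimator. Theorem 5.1 does not restrict that form.

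Communication and memory bounds for estimating correlations from independent samples appear in [10, 11]. The bound on Gaussian barycenters in Appendix B is standard, and Barnes, Han and Özgür [12] use such bounds to control the Fisher information of quantized samples. In our problem the experimenter chooses the correlations between the samples. Lemma 5.2 controls them for all drives, and Eq. (17) yields the sharp floor.

Digital checkpointing [13] needs only logarithmically many stored states. It resets the complete internal state, which is not an operation in Definition 2.1.

## 6 Exact protocols

Call a protocol *formally exact* if, with $\xi=0$ and real registers, it returns Eq. (2) for every response of length $n$. This property involves no statistical assumption.

> **Theorem 6.1 (Paying with memory, time or energy).** Let $1/n\le\epsilon\le1$. There are formally exact local protocols with the following resources, and with the following errors in a diffuse medium.
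>
> - **Stored spectra.** For every integer $1\le s\le n$: $4s+1$ registers per element, $R=4\lceil n/2s\rceil$, $\Lambda=4/\epsilon$ and $\mathcal E\le\epsilon n$.
> - **Progression-free combs.** For every integer $\sqrt n\le s\le n$: one register per element, $R\le e^{C\sqrt{\log n}}+2n/s$, $\Lambda=2s/\epsilon$ and $\mathcal E\le5\epsilon n$.

### 6.1 Stored spectra

Split $\mathcal K$ into at most $\lceil n/2s\rceil$ groups of at most $s$ lines. For each group, perform one run with amplitudes $f_k$ and one with amplitudes $q_k$. In each run, accumulate $(\lambda n)^{-1/2}\sum_\tau y_j(\tau)e^{-i\omega_k\tau}$ for every line of the group. By Eq. (11), these sums equal $X_k$ plus independent circular Gaussian noise of variance $1/\lambda$.

Multiply the two results at each line, add the real parts to a running total, and reuse the registers. The total energy is at most $4\lambda$ and the error is at most $\frac n4(2/\lambda+1/\lambda^2)$. Take $\lambda=1/\epsilon$. ∎

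When $\Delta$ is of order $n$, this protocol passes the floor with bounded energy and $BR=O(n\log n)$. Theorem 5.1 is therefore tight in $BR$ up to logarithmic factors. In particular, with bounded $R$ and $\Lambda$, the record used by the protocol of [1] is necessary up to such factors.

### 6.2 Progression-free combs

The square of the signal (11) contains $X_k^2$ at the frequency $2\omega_k$. Other pairs of lines contaminate this component when their sum or difference equals $2k$. We choose the lines of each run so that this never happens.

> **Lemma 6.2.** The set $\mathcal K$ can be partitioned into at most $e^{C\sqrt{\log n}}$ classes $\mathcal C$ with the following property. If $k\in\mathcal C$, $l,l'\in\mathcal C\cup(-\mathcal C)$ and $l+l'\equiv2k\pmod n$, then $l=l'=k$.

The proof is in Appendix C. Subdivide the classes so that each has at most $s$ lines. This adds at most $n/2s$ classes.

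**Physical algorithm.** For each class $\mathcal C$, perform two runs with the amplitudes $h_k^\pm=(f_k\pm q_k)/2$ on $\mathcal C$ and zero elsewhere. Broadcast the weight $\phi_{\mathcal C}(\tau)=\sum_{k\in\mathcal C}\cos(2\omega_k\tau)$. Each element accumulates

$$F_j=\frac1\lambda\sum_{\mathcal C}\sum_\pm\pm\sum_\tau\phi_{\mathcal C}(\tau)\,y_j^{\mathcal C,\pm}(\tau)^2 ,\tag{20}$$

where $y_j^{\mathcal C,\pm}$ is its probe signal during the second period of the corresponding run.

**Exactness.** Put $X_{-l}=\bar X_l$. Equation (11) and Lemma 6.2 give, for $k\in\mathcal C$,

$$\sum_\tau e^{-2i\omega_k\tau}x_j(\tau)^2=\lambda\sum_{\substack{l,l'\in\mathcal C\cup(-\mathcal C)\\ l+l'\equiv2k}}X_lX_{l'}=\lambda X_k^2 .$$

Without noise, therefore,

$$F_j=\sum_k\operatorname{Re}\Big[\big((h_k^+)^T\hat g_{j,k}\big)^2-\big((h_k^-)^T\hat g_{j,k}\big)^2\Big]=\Gamma_j .$$

**Noise and energy.** Since $n$ is odd, $\sum_\tau\phi_{\mathcal C}=0$ and $\sum_\tau\phi_{\mathcal C}^2=n|\mathcal C|/2$. The first identity shows that noise causes no bias. Also $|h_k^+|^2+|h_k^-|^2\le1$, so $\sum_\pm\mathbb E\,x_j^{\mathcal C,\pm}(\tau)^2\le4\lambda|\mathcal C|/n$. Hence

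$$\mathcal E\le\frac1{\lambda^2}\sum_{\mathcal C}\frac{n|\mathcal C|}2\left(\frac{16\lambda|\mathcal C|}n+4\right)\le n\left(\frac{4s}\lambda+\frac n{\lambda^2}\right).$$

The total energy is at most $2\lambda$, and each class takes four periods. Taking $\lambda=s/\epsilon$ completes the proof of Theorem 6.1. ∎

**Remark.** With $s=n$ and fixed $\epsilon$, this protocol has $BR=n^{o(1)}$ and $\Lambda=O(n)$. No necessary condition of the form $BR\Lambda^\nu\ge n^{1-o(1)}$ can therefore hold with $\nu<1$. Theorem 5.1 gives $\nu=3$.

**Literature.** The first protocol is the known method of accumulating Fourier coefficients during a run [14, 15]. We include it to show tightness. Its endpoints correspond to storing the trajectory [1, 16] and to training one frequency at a time [5]. Randomized trace estimation reduces storage at the price of a sampling error [17].

Lemma 6.2 adapts Behrend's construction [18], which Chandra, Furst and Lipton used for multiparty communication [19]. Choosing channels to avoid intermodulation goes back to Babcock [20]. We are not aware of an earlier use of progression-free sets for measuring adjoint gradients.

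## 7 Conclusions

Reciprocity makes the adjoint field available in damped linear hardware, but turning that field into a gradient has a cost. For port-driven diffuse media, we have found the asymptotically optimal error of open-loop protocols whose resources lie below a polynomial threshold. It is the absorption floor $\Delta$, and mean intensities attain it.

Passing the floor by a fixed fraction of $n$ requires $BR\Lambda^3\gtrsim n/\log^6n$. Memory of order $n$ registers or duration $R$ of order $n$ is enough. So is energy of order $n$, with $n^{o(1)}$ runs and one accumulator.

The optimal power of $\Lambda$, which lies between $1$ and $3$, remains open. It is also open whether elements that inject signals, or quantum memories, can pass the floor more cheaply.

## Appendix A Fourier bounds for an arbitrary drive

We prove Lemma 5.2. All integrals are over the circle, with total measure one. Let $\tilde\alpha(\omega)=\sum_\tau\alpha(\tau)e^{-i\omega\tau}$, so that $\int|\tilde\alpha|^2\le\Lambda$. Define

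$$\kappa(\omega)=\frac1{1+n\operatorname{dist}(\omega,2\pi\mathbb Z)}.$$

The points $\omega_k$, $k\in\mathcal K$, are distinct multiples of $2\pi/n$ on the circle, and so are the points $2\omega_k$. Thus, for every $\omega$,

$$n\int\kappa\le C\log n,\qquad \sum_k\kappa(\omega-\omega_k)+\sum_k\kappa(\omega-2\omega_k)\le C\log n.\tag{21}$$

Subadditivity of $1/\kappa$ gives

$$\kappa(\omega)\kappa(\omega')\le\kappa(\omega+\omega')\,[\kappa(\omega)+\kappa(\omega')].\tag{22}$$

Summing a geometric series shows that the Fourier transform of $d_k$ satisfies

$$|\tilde d_k(\omega)|\le C\sqrt n\,|\tilde\alpha(\omega)|\,\kappa(\omega-\omega_k).\tag{23}$$

**Choice of the lines.** Define the smoothed spectrum

$$N(\nu)=n\int|\tilde\alpha(\omega)|^2\kappa(\omega-\nu)\,d\omega .$$

By Eq. (21), $\int N\le C\Lambda\log n$ and $\sum_kN(\omega_k)\le Cn\Lambda\log n$. Let $\mathcal G$ consist of the lines with $N(\omega_k)\le N_*:=C\delta^{-1}\Lambda\log n$. By Markov's inequality, at most $\delta n$ lines are omitted.

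**The linear bound.** By Parseval's identity, Eq. (23) and Cauchy–Schwarz, the left side of Eq. (14) is at most

$$Cn\int|\tilde\alpha(\omega)|^2\Big(\sum_{k\in\mathcal G}|c_k|\,\kappa(\omega-\omega_k)\Big)^2d\omega\le C\log n\sum_{k\in\mathcal G}|c_k|^2N(\omega_k).$$

This proves Eq. (14).

**The bilinear bound.** Let $J_k(\nu)$ be the Fourier transform of $\tau\mapsto d_k(\tau)^TY_kd_k(\tau+\ell)$. The convolution formula and Eq. (23) give

$$|J_k(\nu)|\le Cn\int|\tilde\alpha(\omega)|\,|\tilde\alpha(\nu-\omega)|\,\kappa(\omega-\omega_k)\,\kappa(\nu-\omega-\omega_k)\,d\omega .$$

Apply Eq. (22). The two resulting terms are equal under $\omega\mapsto\nu-\omega$. Cauchy–Schwarz with the weight $n\kappa(\omega-\omega_k)$ then yields

$$|J_k(\nu)|\le C\,\kappa(\nu-2\omega_k)\sqrt{N(\omega_k)\,N(\nu-\omega_k)} .$$

Now use Cauchy–Schwarz over $k$ with the weights $\kappa(\nu-2\omega_k)$:

$$\begin{aligned}
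\int\Big|\sum_{k\in\mathcal G}J_k(\nu)\Big|^2d\nu&\le CN_*\log n\sum_k\int\kappa(\nu-2\omega_k)\,N(\nu-\omega_k)\,d\nu\\
&=CN_*\log n\int N(\omega)\sum_k\kappa(\omega-\omega_k)\,d\omega\ \le\ CN_*\Lambda\log^3n .
\end{aligned}$$

Parseval's identity gives Eq. (15). ∎

## Appendix B Finite memory and Gaussian noise

We prove Lemma 5.3.

**Splitting the noise.** Write $\xi=(\xi'+\zeta)/\sqrt2$, with independent standard Gaussian arrays $\xi'$ and $\zeta$. Put $x'=x+\xi'/\sqrt2$, so that $y=x'+\zeta/\sqrt2$. Exchanging $\xi'$ and $\zeta$ leaves $z$ and $y$ unchanged. Therefore

$$\mathbb E[\langle z_j,\xi_j\rangle\mid\mu_L]=\sqrt2\,\mathbb E[\langle z_j,\zeta_j\rangle\mid\mu_L].\tag{24}$$

Divide time into $\lceil L/w\rceil\le2L/w$ consecutive blocks of length at most $w$. A subscript $r$ denotes restriction to block $r$, and $z_r$ collects the vectors $z_{j,r}$ of all elements. Let $\mu^{(r)}$ be the memory state after block $r$.

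**Barycenters.** Fix the value of $x_r'$ and two states $\mu,\mu'$. Consider the set of values of $\zeta_r$ that take the memory from $\mu$ to $\mu'$ during block $r$. Let $\pi_r(x_r',\mu,\mu')$ be its Gaussian measure and $\eta_r(x_r',\mu,\mu')$ its barycenter, with $\eta_r=0$ for a null set.

Given $x'$, $z$ and all states $\mu^{(r)}$, the array $\zeta$ is conditioned on a product of such sets. The conditional mean of $\zeta_r$ is then $\eta_r(x_r',\mu^{(r-1)},\mu^{(r)})$.

Given only $x'$, $z$ and the states before block $r$, the vector $\zeta_r$ is still standard Gaussian, so this barycenter has conditional mean zero. For each $j$, the variables $\langle z_{j,r},\eta_{j,r}\rangle$ of different blocks are therefore orthogonal. Jensen's inequality gives

$$\sum_j\big\|\mathbb E[\langle z_j,\zeta_j\rangle\mid\mu_L]\big\|_2^2\le\sum_{r,j}\mathbb E\langle z_{j,r},\eta_{j,r}\rangle^2=\sum_r\mathbb E\big[z_r^T\,V_r(x_r',\mu^{(r-1)})\,z_r\big].\tag{25}$$

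Here $V_r(x_r',\mu)$ is block diagonal over the elements, with blocks $\sum_{\mu'}\pi_r\,\eta_{j,r}\eta_{j,r}^T$.

Each such block is the covariance of a conditional mean of a standard Gaussian vector. Hence $0\preceq V_r\preceq I$.

For a set of Gaussian measure $\pi>0$ and barycenter $\eta$, Jensen's inequality gives $e^{\langle v,\eta\rangle}\le e^{|v|^2/2}/\pi$ for every $v$. Taking $v=\eta$ yields $|\eta|^2\le2\log(1/\pi)$. There are at most $2^{PB}$ states, so

$$\operatorname{tr}V_r\le2\sum_{\mu'}\pi_r\log\frac1{\pi_r}\le2PB\log2.\tag{26}$$

**The part visible within a block.** Write $z_r=z_r^\parallel+z_r^\perp$, where $z_r^\parallel=\mathbb E[z_r\mid x_r']$. Then

$$z_r^TV_r(x_r',\mu^{(r-1)})z_r\le2|z_r^\parallel|^2+2\max_\mu\,(z_r^\perp)^TV_r(x_r',\mu)\,z_r^\perp.\tag{27}$$

Let $H_r$ be the diagonal block of $H$ belonging to block $r$. The covariance $\Sigma_r$ of $x'_{j,r}$ is at least $I/2$. Gaussian regression gives

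$$\mathbb E|z_r^\parallel|^2=P\operatorname{tr}(H_r\Sigma_r^{-1}H_r^T)\le2P\|H_r\|_F^2 .$$

The blocks $H_r$ meet fewer than $2w$ diagonals of $H$. Therefore

$$\sum_r\mathbb E|z_r^\parallel|^2\le4P\gamma w.\tag{28}$$

**The part that requires memory.** The Gaussian vector $z_r^\perp$ is independent of $x_r'$ and has covariance at most $\beta I$. Fix $x_r'$ and $\mu$, and diagonalize the quadratic form. There are numbers $t_i\in[0,1]$ with $\sum_it_i\le\operatorname{tr}V_r$ such that

$$\mathbb E\exp\frac{(z_r^\perp)^TV_r\,z_r^\perp}{4\beta}=\prod_i\Big(1-\frac{t_i}2\Big)^{-1/2}\le e^{\frac12\operatorname{tr}V_r}\le2^{PB},$$

where the last step uses Eq. (26). Sum over the at most $2^{PB}$ values of $\mu$ and apply Jensen's inequality. This gives

$$\mathbb E\max_\mu\,(z_r^\perp)^TV_r(x_r',\mu)\,z_r^\perp\le8\beta PB\log2.\tag{29}$$

Insert Eqs. (27)–(29) into Eq. (25) and use Eq. (24). The left side of Eq. (16) is at most $16\gamma w+45\beta BL/w$. ∎

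## Appendix C Partitioning the frequency lines

We prove Lemma 6.2. Let $d=\lceil\sqrt{\log n}\rceil$ and $Q=\lceil n^{1/d}\rceil$. Write $k\in\mathcal K$ in base $2Q$, with digits $k_0,\dots,k_{d-1}$. Put two lines in the same class if they agree in all of the following data:

1. the bits $\lfloor k_i/Q\rfloor$ and the sum $\sum_i(k_i\bmod Q)^2$;
2. the integers $\lfloor\log_2k\rfloor$ and $\lfloor\log_2(n-2k)\rfloor$;
3. whether $k<n/4$.

The number of classes is at most $C2^ddQ^2\log^2n\le e^{C\sqrt{\log n}}$. Let $k,l,l'$ be positive and lie in one class. Up to exchanging $l$ and $l'$, there are three sign patterns to consider.

**Case $l+l'\equiv2k$.** Both sides lie in $(0,n)$, so $l+l'=2k$. Subtract the common number $Q\sum_i\lfloor k_i/Q\rfloor(2Q)^i$ from $k$, $l$ and $l'$. The remaining digits are below $Q$, so the addition has no carries. The digit vector of $k$ is then the midpoint of those of $l$ and $l'$. All three vectors have the same Euclidean norm, which forces $l=l'=k$.

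**Case $-l-l'\equiv2k$.** Here $l+l'+2k=n$. This is impossible, because all three lines lie strictly on the same side of $n/4$.

**Case $l-l'\equiv2k$.** Either $l-l'=2k$ or $l'-l=n-2k$. The first is impossible because item 2 gives $l<2k$. The second is impossible because $l'-l<(n-2l)/2<n-2k$, again by item 2. ∎
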